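# How Deep Must a Calibration Tree Be? Sharp Depth Bounds for Isotonic-Calibrated Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression tree that is used in place of isotonic regression to calibrate a prediction score for semisupervised mean estimation. The theory of van der Laan and van der Laan (2026) concerns the exact isotonic fit, while their code grows one greedy monotone tree of limited depth. Greedy trees can be very unbalanced, so we ask how much depth is needed.

For $n$ binary labels, the worst-case depth at which the tree reproduces isotonic regression exactly is $4\log_{1+\sqrt2}n+O(1)$. For arbitrary labels in $[0,1]$, a split at depth $d$ lowers the squared error by at most $\frac14(\sqrt2-1)^d$, and this order is attained. All splits from depth $d$ onward together lower it by at most $\frac37(5/12)^d$. The base $5/12=0.4166\ldots$ is nearly optimal: the best possible base is strictly larger than $\sqrt2-1=0.4142\ldots$. The upper bounds assume nothing about the scores or the regression function, and they improve the known rate for greedy variance splitting of a bounded random variable.

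As a consequence, the tree-calibrated mean estimator is first-order equivalent to the isotonic one under every distribution with bounded outcomes if and only if the depth diverges and the minimum leaf size is $o(n)$.

## 1 Introduction

We consider estimating a mean from $n$ labeled and $N$ unlabeled observations with the help of a fixed black-box score $m(X)$, the setting of prediction-powered inference (Angelopoulos et al., 2023). Van der Laan and van der Laan (2026) regress the outcome isotonically on the score and average the fitted values over both samples. They show that this average is an augmented inverse-probability weighted (AIPW) estimator (Robins et al., 1994). Asymptotically, it performs as well as AIPW with the best monotone transformation of the score.

For large data sets, their Remark 3 recommends tree software with a monotonicity constraint. It asserts that a tree of infinite depth gives isotonic regression, and suggests limiting the depth or the leaf size for regularization. The code in their Appendix K grows a single XGBoost tree (Chen and Guestrin, 2016), with depth at most 15 and at least 20 observations per leaf. Their theorems do not cover this calibrator.

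How deep must such a tree be? Counting leaves does not answer the question. A tree of depth $d$ can have $2^d$ leaves, but a greedy tree may remove one small group at each level and end with only $d+1$. Its splits may also explain only a small fraction of the variance in a node. We show that such splits can occur throughout the tree, but that they force geometric progress all the same, at a rate governed by the constant

$$\theta:=\sqrt2-1 .$$

**Contributions.** There are three main results.

First, in Section 4.1, we prove that stopping at depth $d$ costs at most $\frac37(5/12)^d$ in squared error, for every data set with outcomes in $[0,1]$. The largest possible gain of a single split at depth $d$ has exact order $\theta^d$. The worst-case total error decays exponentially more slowly than this, with a base in $(\theta,5/12]$.

Second, in Section 4.2, we determine up to an additive constant the depth needed to recover isotonic regression from $n$ binary labels. It is $4\log_{1+\sqrt2}n\approx3.15\log_2n$.

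Third, in Section 4.3, we characterize the depths and leaf sizes that preserve the first-order behavior of the isotonic-calibrated estimator, and we bound the efficiency lost at a fixed depth from both sides.

Sections 2 and 3 give the setup and the basic properties of the tree. Proofs are in the appendices.

### 1.1 Related work

**Error of greedy trees as a function of depth.** For CART (Breiman et al., 1984), Klusowski and Tian (2024) bound the excess training error over an additive function of bounded variation by a multiple of $1/d$. Klusowski (2020) compares the best split with the best monotone fit in a node, losing a factor logarithmic in the node size. Geometric rates are known under a sufficient impurity decrease condition, which requires each split to remove a fixed fraction of the remaining signal (Chi et al., 2022; Mazumder and Wang, 2023). We impose no such condition. The tendency of CART to cut near the ends of a node is studied by Cattaneo et al. (2022).

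**Martingale approximation.** The closest earlier work is Zhang and Luo (2025, Appendix A). They approximate a bounded random variable by recursively splitting its range, following Simons (1970), and obtain a uniform error bound of order $2^{-2d/3}\approx0.630^d$ for the greedy variance rule. This is the special case of our problem in which the outcome equals the score. We use the same decomposition of the error into the gains of later splits. We lower the base to $5/12$, show that it cannot be lowered by more than $0.0025$, and allow noisy, nonmonotone outcomes.

**Isotonic regression by partitioning.** Divide-and-conquer algorithms for isotonic regression go back to Maxwell and Muckstadt (1985). Luss et al. (2012) prove that the intermediate fits of such an algorithm are isotonic, and use them as a regularization path. Their rule cuts at the node mean, and so differs from the variance rule used by tree software. Our Proposition 1 is the analogue for the variance rule and rests on the midpoint condition of Lloyd (1982). Rossellini et al. (2026) study the degrees of freedom of binary isotonic regression, which concern the number of leaves of our tree rather than its height.

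**Calibration and inference.** Given an excess-risk bound, our asymptotic expansion follows the empirical-process arguments of van der Laan et al. (2024) and van der Laan and van der Laan (2026). The new ingredients are the deterministic bounds and the extremal constructions.

## 2 Semisupervised Setup

### 2.1 Data and notation

Let $\mathbb P_n^L$ and $\mathbb P_N^U$ denote averages over the labeled and unlabeled samples. Write $T=m(X)$, $M=n+N$ and $\rho_n=n/M$. Outcomes lie in $[0,1]$; other bounded ranges follow by rescaling. The next assumption is used only for inference.

**Assumption 1** (Sampling). The labeled sample is i.i.d. from $P_0$. The unlabeled sample is independent of it and i.i.d. from the covariate marginal of $P_0$. Moreover, $\rho_n\to\rho_0\in(0,1)$.

Let $\mathcal M$ be the class of nondecreasing maps $\mathbb R\to[0,1]$. For a law $Q$ of $(T,Y)$, define the excess risk

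$$\mathcal E_Q(f):=\mathbb E_Q\{Y-f(T)\}^2-\min_{g\in\mathcal M}\mathbb E_Q\{Y-g(T)\}^2 .$$

We write $\mathcal E_n$ when $Q$ is the labeled empirical law. The empirical and population minimizers are denoted by $\hat f_{\rm iso}$ and $f_0$.

### 2.2 Review of AIPW and isotonic calibration

The AIPW estimator with adjustment $f(T)$ is

$$\widehat\psi(f):=\mathbb P_n^LY+(1-\rho_n)(\mathbb P_N^U-\mathbb P_n^L)f(T). \tag{1}$$

Let $\psi_0=\mathbb E Y$. For fixed $f$, the error $\sqrt M\{\widehat\psi(f)-\psi_0\}$ is asymptotically normal with mean zero and variance

$$\sigma^2(f)=\operatorname{Var}(Y)+\frac{1-\rho_0}{\rho_0}\operatorname{Var}\{Y-f(T)\}. \tag{2}$$

The isotonic-calibrated estimator is $\widehat\psi_{\rm iso}=\widehat\psi(\hat f_{\rm iso})$, and its asymptotic variance is $\sigma^2(f_0)$ (van der Laan and van der Laan, 2026). By (2), a calibrator with mean-zero residuals loses efficiency in proportion to its excess risk.

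## 3 Tree-Calibrated Plug-In Estimation

### 3.1 The greedy monotone tree

Let $Q$ have finitely many score values. A *cell* is a nonempty set of consecutive score values. A cell $V$ has mass $p_V$ and mean outcome $\mu_V$. A *split* $V=B\,|\,C$ divides it into a left cell $B$ and a right cell $C$. The resulting decrease in squared error is the *gain*

$$W(B,C):=\frac{p_Bp_C}{p_B+p_C}(\mu_C-\mu_B)^2=\frac{p_Vp_B}{p_V-p_B}(\mu_V-\mu_B)^2. \tag{3}$$

A split is *admissible* if $\mu_B<\mu_C$ and each part contains at least $s$ observations. For a population law we drop the size requirement.

---

**Algorithm 1** Tree-calibrated plug-in estimator

**Require:** both samples, depth $d\in\{0,1,\dots,\infty\}$, minimum leaf size $s\ge1$

1. Let the root, at depth 0, consist of all labeled score values.
2. At each node of depth less than $d$ that has an admissible split, choose one of largest gain. Break ties arbitrarily.
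3. Let $\hat f_{d,s}$ equal the mean outcome on each leaf, with its jumps placed anywhere between adjacent leaves.
4. Return $\widehat\psi_{d,s}=\rho_n\mathbb P_n^L\hat f_{d,s}(T)+(1-\rho_n)\mathbb P_N^U\hat f_{d,s}(T)$.

---

The *full tree* is the one with $d=\infty$, and its *height* is the largest depth of a leaf. For a node $V$ of the full tree, $|V|$ denotes its depth and $G_V$ the gain of its chosen split, with $G_V=0$ at a leaf.

A local constraint $\mu_B<\mu_C$ does not obviously give a monotone fit. XGBoost therefore also passes bounds down the tree. After a split with midpoint $\tau_V=(\mu_B+\mu_C)/2$, it clips later fitted values in $B$ from above at $\tau_V$, and those in $C$ from below. We call this *midpoint clipping*. Throughout, we assume exact arithmetic, an exhaustive split search, and no shrinkage or penalty.

### 3.2 Monotonicity and exact AIPW representation

**Proposition 1** (Basic properties of the tree). *For every labeled sample and all $d,s$, the following hold.*

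*(i) The map $\hat f_{d,s}$ is nondecreasing, and midpoint clipping does not change it.*

*(ii) For every function $h$, $\mathbb P_n^L[h(\hat f_{d,s}(T))\{Y-\hat f_{d,s}(T)\}]=0$. In particular, $\widehat\psi_{d,s}=\widehat\psi(\hat f_{d,s})$.*

*(iii) $\mathcal E_n(\hat f_{\infty,s})\le2(s-1)/n$. In particular, $\hat f_{\infty,1}=\hat f_{\rm iso}$ at the labeled scores.*

Part (iii) confirms the equivalence asserted by van der Laan and van der Laan (2026). By part (ii), their AIPW representation survives any limit on depth or leaf size. It remains to find out how much accuracy such a limit costs.

## 4 Theory for Tree Calibration

### 4.1 Geometric decay in the depth

**Theorem 1** (Distribution-free depth bound). *Let $Q$ be any law with finitely many score values and outcomes in $[0,1]$. For every minimum leaf size and every $k\ge0$,*

$$\max_{|V|=k}G_V\le\frac14(\sqrt2-1)^k,\qquad\sum_{|V|=k}G_V\le\frac14\Big(\frac5{12}\Big)^k. \tag{4}$$

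*Consequently, every labeled sample satisfies*

$$\mathcal E_n(\hat f_{d,s})\le\frac37\Big(\frac5{12}\Big)^d+\frac{2(s-1)}n. \tag{5}$$

**Sketch of the argument.** Each split was preferred to all the cuts that are later made beneath it. We turn this into an inequality: a later split that creates a mean close to an earlier midpoint must have a small gain. If the new mean is far from that midpoint, a variance bound for the other child shrinks instead. A weighted geometric mean of the gain bounds and the variance bound therefore contracts at every step.

To see where $\theta$ comes from, place a heavy group at outcome 0 and equally light groups at $1,r,r^2,\dots$. Removing the first group is as good as removing the first two when $(1+r)^2/2\le1$, that is, when $r\le\theta$. At $r=\theta$, successive gains fall by the factor $\theta^2$. With a mirror image on the other side of 0, the tree alternates between the two ends, so the gains fall by $\theta$ per level on average.

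This example suggests that $\theta$ is also the base for the total error. The next result shows that it is not. Call a law *regular* if it has finitely many score values, $Y$ is binary, $\mathbb E[Y\mid T]$ is strictly increasing, and the best split is unique at each internal node of its full tree. Let $f_d^Q$ be the depth-$d$ fit to a regular law $Q$.

**Theorem 2** (Lower bounds). *There are absolute constants $c>0$ and $\theta_*>\sqrt2-1$ such that the following hold.*

*(i) For every $k$, some binary sample has, with $s=1$, a node of depth $k$ whose gain is at least $c(\sqrt2-1)^k$.*

*(ii) For every $d$, some regular law $Q$ satisfies $\mathcal E_Q(f_d^Q)\ge c\,\theta_*^d$.*

The proof of (ii) places a small copy of a hard distribution inside each group removed from one end. These copies together contribute exponentially more error than any single node can.

When the outcome equals the score, the monotonicity constraint is vacuous and the tree is ordinary CART. We obtain the following improvement of the bound of Zhang and Luo (2025).

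**Corollary 1** (Greedy variance splitting). *Let $Z$ have any law on $[0,1]$. Starting from $[0,1]$, recursively split each interval on which $Z$ is not almost surely constant into two intervals of largest gain. If $Z_d$ is the conditional mean of $Z$ after $d$ rounds, then*

$$\mathbb E(Z-Z_d)^2\le\tfrac37(5/12)^d .$$

*No bound of order $(\sqrt2-1)^d$ holds uniformly over the law of $Z$.*

### 4.2 The depth needed for exact recovery

Let $H(n)$ be the largest height of a full tree with $s=1$, over all samples of at most $n$ observations with binary labels. By Proposition 1, this is the smallest depth that guarantees $\hat f_{d,1}=\hat f_{\rm iso}$ at the labeled scores for every such sample.

**Theorem 3** (Exact depth for binary labels). *There is an absolute constant $C$ such that, for all $n\ge2$,*

$$4\log_{1+\sqrt2}n-C\ \le\ H(n)\ \le\ 1+4\log_{1+\sqrt2}(n/2).$$

The factor 4 arises because a positive gain can be as small as order $n^{-4}$. The lower bound requires an entire chain of nearly tied splits to be realized with integer counts. We do this by centering the group means at a badly approximable number.

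### 4.3 Inference and efficiency considerations

Let $d_n$ and $s_n$ be deterministic sequences. Write $\hat f=\hat f_{d_n,s_n}$ and $\widehat\psi_{\rm tree}=\widehat\psi_{d_n,s_n}$, and let $\varepsilon_n$ be the right side of (5). Let $\hat\sigma^2$ be (2) evaluated at $\hat f$, using $\rho_n$ and labeled-sample variances.

**Theorem 4** (Inference with a tree calibrator). *Suppose Assumption 1 holds.*

*(i) For every $P_0$,*

$$\widehat\psi_{\rm tree}-\widehat\psi(f_0)=O_p\big(n^{-1/2}\varepsilon_n^{1/4}+n^{-2/3}\big),\qquad \sigma^2(\hat f)\le\sigma^2(f_0)+\frac{1-\rho_0}{\rho_0}\varepsilon_n+o_p(1).$$

*(ii) The relation $\widehat\psi_{\rm tree}-\widehat\psi_{\rm iso}=o_p(M^{-1/2})$ holds for every $P_0$ if and only if $d_n\to\infty$ and $s_n/n\to0$. In that case $\hat\sigma^2\to_p\sigma^2(f_0)$, so Wald intervals are asymptotically valid whenever $\operatorname{Var}(Y)>0$.*

*(iii) If $d_n=d$ is fixed and $s_n/n\to0$, there is a $P_0$ under which $\sqrt M(\widehat\psi_{\rm tree}-\psi_0)$ is asymptotically normal with variance at least*

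$$\sigma^2(f_0)+\frac{1-\rho_0}{\rho_0}\,c\,\theta_*^d .$$

**Remark 1** (Choosing the depth). Any diverging depth preserves first-order efficiency. Depth $0.53\log_2n$, with $s_n=O(n^{1/3})$, also preserves the $O_p(n^{-2/3})$ remainder bound of van der Laan and van der Laan (2026). Reproducing the binary isotonic fit exactly can take about six times that depth.

**Remark 2** (The default settings). For $d=15$ and $s=20$, inequality (5) gives $\mathcal E_n\le10^{-6}+38/n$ on every data set. The leaf-size term is the larger one until $n$ is in the tens of millions. Its order is also sharp. Suppose $n\ge s$, the scores are distinct, and only the $\lfloor s/2\rfloor$ highest scores have label 1, the rest having label 0. The isotonic fit then has zero error, while the last leaf contributes at least $(s-1)/(4n)$.

## 5 Conclusion and closing remarks

A greedy monotone tree is monotone and empirically calibrated at every depth, and it approaches isotonic regression geometrically on every data set with bounded outcomes. The constant $\sqrt2-1$ determines both the largest gain at a given depth and the depth needed for exact recovery from binary labels.

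**What remains open.** We have not identified the exact base for the total error. Theorems 1 and 2 place it in $(\sqrt2-1,\,5/12]$. Our bounds also concern the worst case, and trees grown on samples from a fixed smooth law may be much shallower.

**Other losses.** Lemma 1 below uses the algebra of squared error. Splitting by logistic loss may lead to a different constant.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 382:669–674, 2023.

Bhatia, R. and Davis, C. A better bound on the variance. *American Mathematical Monthly*, 107:353–357, 2000.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. *Classification and Regression Trees*. Wadsworth, 1984.

Cattaneo, M. D., Klusowski, J. M., and Tian, P. M. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

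Chen, T. and Guestrin, C. XGBoost: A scalable tree boosting system. In *KDD*, 2016.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50:3415–3438, 2022.

Klusowski, J. M. Sparse learning with CART. In *NeurIPS*, 2020.

Klusowski, J. M. and Tian, P. M. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119:525–537, 2024.

Lloyd, S. P. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28:129–137, 1982.

Luss, R., Rosset, S., and Shahar, M. Efficient regularized isotonic regression with application to gene–gene interaction search. *Annals of Applied Statistics*, 6:253–283, 2012.

Maxwell, W. L. and Muckstadt, J. A. Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research*, 33:1316–1341, 1985.

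Mazumder, R. and Wang, H. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

Rossellini, R., Barber, R. F., Ren, Z., and Soloff, J. A. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.

Simons, G. A martingale decomposition theorem. *Annals of Mathematical Statistics*, 41:1102–1104, 1970.

van der Laan, L., Luedtke, A., and Carone, M. Doubly robust inference via calibration. arXiv:2411.02771, 2024.

van der Laan, L. and van der Laan, M. Prediction-powered inference via calibration. Manuscript of April 14, 2026. Revised as *Calibeating prediction-powered inference*, arXiv:2604.21260.

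van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Zhang, Z. and Luo, H. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

## A Proof of the basic properties

Every statement about left and right has a mirror image, obtained by reflecting both the scores and the outcomes.

**Lemma 1** (Quantitative midpoint condition). *Let $U=A\,|\,E$ be a chosen split, and put $h_U=(\mu_E-\mu_A)/2$. Let $E=B\,|\,D$ be any split such that $\mu_B\le\mu_E$ and $D$ meets the size requirement. Then*

$$W(B,D)\le\frac{G_U}{h_U}(\mu_B-\tau_U).$$

*Proof.* Since $\mu_{A\cup B}<\mu_E\le\mu_D$, the split $(A\cup B)\,|\,D$ is admissible. Hence $W(A\cup B,D)\le W(A,E)$. Computing the total gain of the partition $\{A,B,D\}$ in two ways gives

$$W(A,B)+W(A\cup B,D)=W(B,D)+W(A,E).$$

It follows that $W(B,D)\le W(A,B)$.

Put $\Delta=2h_U$ and $\delta=\mu_E-\mu_B$. By (3), the last inequality reads

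$$\frac{p_E(p_A+p_B)}{p_Ap_D}\,\delta^2\le(\Delta-\delta)^2 .$$

Subtract $\delta^2$ and use $p_E=p_B+p_D$ to obtain

$$\frac{p_B(p_A+p_E)}{p_Ap_D}\,\delta^2\le\Delta^2\Big(1-\frac\delta{h_U}\Big).$$

Multiplying by $p_Ap_E/(p_A+p_E)$ gives $W(B,D)\le G_U(h_U-\delta)/h_U$. Finally, $h_U-\delta=\mu_B-\tau_U$. ∎

Fix $b>0$. We attach bounds $\ell_V,u_V$ and slopes $\lambda_V^-,\lambda_V^+$ to each node as follows.

- The root has $\ell=-b$, $u=1+b$ and $\lambda^-=\lambda^+=1/(4b)$.
- The right child of $V$ has $(\ell,\lambda^-)=(\tau_V,G_V/h_V)$ and inherits $(u,\lambda^+)$.
- The left child of $V$ has $(u,\lambda^+)=(\tau_V,G_V/h_V)$ and inherits $(\ell,\lambda^-)$.

Apart from the root values, which lie outside the outcome range, $\ell_V$ and $u_V$ are the bounds used in midpoint clipping.

**Lemma 2** (Bounds inherited from ancestors). *Every admissible split $B\,|\,C$ of a node $V$ satisfies $\ell_V<\mu_B<\mu_C<u_V$ and*

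$$W(B,C)\le\lambda_V^-(\mu_B-\ell_V),\qquad W(B,C)\le\lambda_V^+(u_V-\mu_C). \tag{6}$$

*Moreover, $\mu_V\in(\ell_V,u_V)$ at every node, and these intervals are nested along each path.*

*Proof.* Suppose the path to $V$ has only left steps. Then $\ell_V=-b<\mu_B$, and $W(B,C)\le1/4\le\lambda_V^-(\mu_B+b)$.

Otherwise, let $U=A\,|\,E$ be the last split at which the path steps right. Then $\ell_V=\tau_U$, and $B$ is an initial segment of $E$. Left steps lower the mean, so $\mu_B<\mu_V\le\mu_E$. The cell $D=E\setminus B$ contains $C$ and so meets the size requirement. Lemma 1 gives

$$0<W(B,D)\le\lambda_V^-(\mu_B-\ell_V). \tag{7}$$

Thus $\mu_B>\ell_V$ in all cases, and by symmetry $\mu_C<u_V$. For the chosen splits, this gives $\ell_V<\mu_B<\tau_V<\mu_C<u_V$, which proves the last assertion of the lemma.

To deduce (6) from (7), it suffices to show that $W(B,C)\le W(B,D)$. The set $D\setminus C$ is a union of right children $C'$ of ancestors $V'$ whose left child contains $V$. For each of them,

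$$\mu_{C'}>\tau_{V'}\ge u_V>\mu_C .$$

Hence $\mu_D\ge\mu_C>\mu_B$ and $p_D\ge p_C$. The first formula in (3) now gives the claim. The second inequality in (6) is the mirror image. ∎

**Proof of Proposition 1.** (i) By Lemma 2, the means of two leaves lie on opposite sides of the midpoint of their last common ancestor, in increasing order. So the fit is monotone.

By the same lemma, clipping does not affect any admissible split. For a candidate with $\mu_B\ge\mu_C$, the clipped left value is at least $\mu_V$ and the clipped right value is at most $\mu_V$. Such a candidate either violates monotonicity or has zero gain. Clipping therefore changes neither the available splits of positive gain nor their fitted values.

(ii) Residuals sum to zero on each leaf. Taking $h=1$ gives the representation (1).

(iii) Put $f=\hat f_{\infty,s}$ and $g=\hat f_{\rm iso}$. By convexity of the squared loss and part (ii),

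$$\mathcal E_n(f)\le2\,\mathbb P_n^L[(Y-f)g]=2\int_0^1\mathbb P_n^L[(Y-f)1\{g>t\}]\,dt .$$

The set $\{g>t\}$ divides at most one leaf. If it divides none, the integrand is zero. If it divides a leaf as $B\,|\,C$, the integrand is $p_Bp_C(\mu_C-\mu_B)/(p_B+p_C)$. This split is inadmissible, so either $\mu_C\le\mu_B$ or $\min(p_B,p_C)\le(s-1)/n$. In every case the integrand is at most $(s-1)/n$. For $s=1$, the last claim follows from uniqueness of the isotonic fitted values. ∎

## B Proof of the depth bound

We first record a numerical inequality. Logarithms without a base are natural.

**Lemma 3** (Two-child inequality). *For $x,y\in(0,1)$,*

$$F(x,y):=(x/2)^{5/7}(1-x)^{1/7}(1-y)^{6/7}+(y/2)^{5/7}(1-y)^{1/7}(1-x)^{6/7}\le\frac5{12}.$$

*Proof.* With $v=x/(1-x)$ and $w=y/(1-y)$,

$$F=2^{-5/7}\,\frac{v^{5/7}+w^{5/7}}{\{(1+v)(1+w)\}^{6/7}} .$$

Let $\mathsf H$ be the binary entropy function and put $t=w^{5/7}/(v^{5/7}+w^{5/7})$. Then

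$$\log(v^{5/7}+w^{5/7})=\mathsf H(t)+\tfrac57(1-t)\log v+\tfrac57t\log w .$$

Apply the inequality $q\log v-\log(1+v)\le-\mathsf H(q)$ with $q=\frac56(1-t)$, and the same inequality for $w$ with $q=\frac56t$. After expanding the entropies, we obtain

$$\log F\le\tfrac57\log\tfrac5{12}+g(t),\qquad g(t):=\tfrac27\mathsf H(t)+\chi(t),$$

where

$$\chi(t)=\frac{6-5t}7\log\frac{6-5t}6+\frac{1+5t}7\log\frac{1+5t}6 .$$

The function $g$ is symmetric about $1/2$, and

$$\chi'(t)=\frac57\log\frac{1+5t}{6-5t},\qquad\chi''(t)=\frac{25}{6+25t(1-t)} .$$

Thus $g''(t)$ has the sign of $125t(1-t)-12$, so $g'$ first decreases and then increases on $(0,1/2]$. We have $g'(1/2)=0$ and $g'(1/20)=\frac17\log(19^2/4.6^5)<0$. Therefore $g'\le0$ on $[1/20,1/2]$, and $g$ attains its maximum on $[0,1/20]$.

On that interval, $\chi''\le25/6$ gives $\chi(t)\le\chi(0)-\frac57t\log6+\frac5{48}t$. Put $\gamma=\frac52\log6-\frac{35}{96}$, so that $e^{-\gamma}<1.5/88<1/50$. Then

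$$g(t)-g(0)\le\tfrac27\{\mathsf H(t)-\gamma t\}\le\tfrac27\log(1+e^{-\gamma})<\tfrac17\cdot\tfrac1{25}\le\tfrac17\log\tfrac{25}{24}.$$

Since $g(0)=\frac17\log\frac16$, we conclude that $g\le\frac17\log\frac{25}{144}=\frac27\log\frac5{12}$. ∎

**Proof of Theorem 1.** Fix $\kappa\in(0,1/2)$ and put $\omega=1-2\kappa$. Take $b=\kappa/(2\omega)$ in the definition of the bounds and slopes. For each node, define

$$S_V=p_V(\mu_V-\ell_V)(u_V-\mu_V),\qquad L_V=\lambda_V^-(\mu_V-\ell_V),\qquad R_V=\lambda_V^+(u_V-\mu_V),$$

and the potential

$$\Psi_V=S_V^{\omega}L_V^\kappa R_V^\kappa .$$

*Step 1: the potential controls the gain.* For the chosen split $V=B\,|\,C$, put

$$x=\frac{\mu_V-\mu_B}{\mu_V-\ell_V},\qquad y=\frac{\mu_C-\mu_V}{u_V-\mu_V}.$$

Both lie in $(0,1)$ by Lemma 2. We have $\mu_V-\mu_B=2h_Vp_C/p_V$ and $\mu_C-\mu_V=2h_Vp_B/p_V$. These identities and (6) give

$$G_V=S_Vxy,\qquad G_V\le L_V(1-x),\qquad G_V\le R_V(1-y). \tag{8}$$

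Let $\phi(x)=x^\omega(1-x)^\kappa$. Since $\omega+2\kappa=1$, (8) implies $G_V\le\phi(x)\phi(y)\Psi_V$. The function $\phi$ is maximized at $x_*=\omega/(\omega+\kappa)=1/(1+2b)$, with value

$$\phi_*=2^{-\omega}b^\kappa(\tfrac12+b)^{-(\omega+\kappa)} .$$

Also, $\Psi_{\rm root}\le(\frac12+b)^{2(\omega+\kappa)}(4b)^{-2\kappa}$. Hence $\phi_*^2\Psi_{\rm root}\le1/4$, and

$$G_V\le\frac{\Psi_V}{4\Psi_{\rm root}}. \tag{9}$$

*Step 2: the potential contracts.* For the right child, $\mu_C-\ell_C=h_V$ and $p_Ch_V=\frac12p_V\,x\,(\mu_V-\ell_V)$. Therefore

$$S_C=\tfrac12x(1-y)S_V,\qquad L_C=G_V\le(1-x)L_V,\qquad R_C=(1-y)R_V .$$

Together with the mirror image, this yields

$$\frac{\Psi_C}{\Psi_V}\le\Big(\frac x2\Big)^\omega(1-x)^\kappa(1-y)^{1-\kappa},\qquad\frac{\Psi_B}{\Psi_V}\le\Big(\frac y2\Big)^\omega(1-y)^\kappa(1-x)^{1-\kappa}. \tag{10}$$

*Step 3: two choices of $\kappa$.* First take $\kappa=\kappa_0:=(2-\sqrt2)/4$. Then $x_*=2\theta$ and $1-x_*=\theta^2$. Each ratio in (10) is at most $2^{-\omega}\phi_*=\theta^{\omega+2\kappa}=\theta$. With (9), this proves the first bound in (4).

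Next take $\kappa=1/7$. Lemma 3 gives $\Psi_B+\Psi_C\le\frac5{12}\Psi_V$. Summing over each level and using (9) proves the second bound.

Finally, the risk of the depth-$d$ tree exceeds that of the full tree by

$$\sum_{k\ge d}\sum_{|V|=k}G_V\le\frac14\cdot\frac{12}7\Big(\frac5{12}\Big)^d .$$

Adding Proposition 1(iii) proves (5). ∎

## C A family of unbalanced trees

The tree is unchanged if all masses are multiplied by a constant, or if the outcomes undergo an increasing affine map. In this appendix we therefore allow unnormalized masses and real outcomes. There is no size requirement.

**Lemma 4** (Groups are removed one at a time). *There are absolute constants $K\ge1$ and $0<\eta\le\min\{1/100,1/(2K)\}$ with the following property. Let $a_0,\dots,a_J>0$ satisfy $\sum_ja_j\le\eta$ and $q_j:=a_{j+1}/a_j\in[1-\eta,1+\eta]$. Define*

$$z_0=\frac14,\qquad z_{j+1}=\frac{1-Ka_j}{1+\sqrt{1+q_j}}\;z_j. \tag{11}$$

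*Suppose the score values form consecutive groups $A_0^-,\dots,A_J^-,O,A_J^+,\dots,A_0^+$, from left to right, such that:*

*(a) $O$ is a single score value, $p_O\in[1,2]$, and $|\mu_O|\le\min_ja_jz_j$;*

*(b) both $p_{A_j^\pm}/a_j$ and $\pm\mu_{A_j^\pm}/z_j$ lie in $[1-a_j,1+a_j]$;*

*(c) the mean outcome at each score value in $A_j^\pm$ is within $\eta z_j$ of $\mu_{A_j^\pm}$.*

*Then, for each $i\le J$ and under any tie-breaking, the nodes containing $O$ at depths $2i$ and $2i+1$ split off $A_i^+$ and $A_i^-$, in some order. Both gains are at least $a_iz_i^2/2$.*

*Proof.* We choose $K$ in Step 3 and then take $\eta$ small. Constants in $O(\cdot)$ are absolute and do not depend on $K$. A term $o(1)$ tends to zero as $\eta\to0$ with $K$ fixed, uniformly over all configurations.

By induction and symmetry, it suffices to consider the node

$$V=O\cup\bigcup_{j\ge i'}A_j^-\cup\bigcup_{j\ge i}A_j^+,\qquad i'\in\{i,i+1\}.$$

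We must show that every best split removes exactly $A_i^+$, or possibly exactly $A_i^-$ when $i'=i$.

Rescale the outcomes so that $z_i=1$, and write $a=a_i$. Since $z_{j+1}\le z_j/2$, we have $a_jz_j\le a(0.51)^{j-i}$ for $j\ge i$. Hence every subcell of $V$ that contains $O$ has mass in $[1,3]$ and mean $O(a)$.

*Step 1: approximate gains.* A split removes an end segment $D$ that does not contain $O$. Write $p_D=ua$ and note that $p_D=O(\eta)$. Define

$$\Phi(u)=\int_0^u\theta^{\lfloor t\rfloor}\,dt .$$

If $D$ is on the right, then $u\mu_D=(1+o(1))\Phi(u)$ uniformly in $u$. For $u\le1/2$, this follows from (b) and (c). For $u$ in any fixed bounded interval beyond $1/2$, it follows because $a_{i+k}/a=1+o(1)$ and $z_{i+k}=\theta^k+o(1)$ for each fixed $k$. The geometric bound on $a_jz_j$ then extends it to all $u$.

Also, $\sqrt u\,|\mu_V|=O(\sqrt{ap_D})=O(\eta)$. By (3), the gain is therefore

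$$a\{\Phi(u)^2/u+o(1)\}. \tag{12}$$

If $D$ is on the left, the same formula holds with $\Phi$ multiplied by $\theta^{i'-i}$.

The function $\Phi(u)^2/u$ equals $u$ on $(0,1]$ and is strictly convex on each of $[1,2]$ and $[2,3]$. At $u=2$ it equals $(1+\theta)^2/2=1$. For $u\ge3$ it is at most $(1-\theta)^{-2}/3<0.98$. Its maximum is thus 1, and it is bounded away from 1 outside any neighborhood of $\{1,2\}$.

Removing $A_i^+$ is admissible and has gain $a(1+o(1))$. Every best split therefore has $u=1+o(1)$ or $u=2+o(1)$, and lies on the right unless $i'=i$. By symmetry, we need only consider a best split on the right.

*Step 2: a best split does not divide a group.* The midpoint of the split is $\Phi(u)/(2u)+o(1)$, which is $1/2+o(1)$ or $\sqrt2/4+o(1)$.

The mean outcome at the first score value to the right of the cut is at least the midpoint. This is immediate if that mean is at least $\mu_D$, and otherwise it follows from Lemma 1. Similarly, the mean at the last score value to the left is at most the midpoint.

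If the cut divided a group, that group would be $A_{i+k}^+$ with $k\in\{0,1,2\}$. By (b) and (c), the midpoint would then be $\theta^k+o(1)$. This is impossible for small $\eta$, because $\theta^2<\sqrt2/4<\theta<1/2<1$. Hence $D=A_i^+$ or $D=A_{i+1}^+\cup A_i^+$.

*Step 3: one group is better than two.* If $i=J$, there is nothing more to compare. Otherwise put $q=q_i$ and $r=z_{i+1}/z_i\le1/2$. By (3), (b) and $\mu_V=O(a)$, the gain from removing two groups divided by the gain from removing one is at most

$$\frac{(1+qr)^2}{1+q}\,(1+C_0a),$$

where $C_0\ge1$ is absolute and independent of $K$. By (11),

$$0<\frac{1+qr}{\sqrt{1+q}}=1-Ka\{1-(1+q)^{-1/2}\}\le1-\frac{Ka}4 .$$

Take $K=4C_0$. The ratio of gains is then at most $(1-C_0a)(1+C_0a)<1$. The lower bound on the gain follows from (12). ∎

We also need the size of $z_j$. A Taylor expansion in $\log q$ gives

$$\log(1+\sqrt{1+q})=\log(1/\theta)+\kappa_0\log q+O(\log^2q),\qquad\kappa_0=\frac{2-\sqrt2}4 .$$

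Moreover, $\prod_j(1-Ka_j)\in[1/2,1]$. The linear terms telescope, so whenever $\sum_j\log^2q_j\le1$,

$$z_j\asymp\theta^j(a_0/a_j)^{\kappa_0}, \tag{13}$$

with absolute implied constants.

## D Proofs of the exact depth and the lower bounds

The next lemma is a standard consequence of continued fractions.

**Lemma 5** (Integer counts). *Let $I,I'$ be closed intervals with lengths $w\ge1$ and $w'\ge9/w$. There are integers $\nu\in I$ and $k$ such that $k-\nu\theta\in I'$.*

*Proof.* The convergents $p/q$ of $\theta=[0;2,2,\dots]$ have denominators $1,2,5,12,\dots$ and satisfy $|\theta-p/q|<q^{-2}$. Choose one with $q\le w<3q$. The interval $I$ contains $q$ consecutive integers $\nu$. Since $p$ and $q$ are coprime, there is a translate of the grid $q^{-1}\mathbb Z$ each of whose points is within $1/q$ of some $k-\nu\theta$ with $\nu$ among these integers. Every closed interval of length $3/q$ therefore contains such a number. Finally, $w'\ge9/w>3/q$. ∎

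**Proof of Theorem 3 and Theorem 2(i).** *Upper bound.* Consider a split of binary data into parts of sizes $n_1$ and $n_2$. The two means are distinct, so they differ by at least $1/(n_1n_2)$. The gain is therefore at least

$$\frac1{n\,n_1n_2(n_1+n_2)}\ge\frac4{n^4}.$$

If the split occurs at depth $k$, then (4) gives $4n^{-4}\le\theta^k/4$, that is, $k\le4\log_{1/\theta}(n/2)$. Its children have depth $k+1$, and $1/\theta=1+\sqrt2$.

*Lower bound.* For $0\le j\le J$, take

$$a_j=\{j_0+\min(j,J-j)\}^{-2}.$$

For a large absolute constant $j_0$ and every $J$, these masses satisfy the hypotheses of Lemma 4 and $\sum_j\log^2q_j\le1$. Since $a_J=a_0=j_0^{-2}$, (13) gives $z_J\asymp\theta^J$. Both $a_jz_j$ and $a_j^4z_j$ decrease in $j$. Put

$$\Lambda=3(a_J^4z_J)^{-1/2}\asymp\theta^{-J/2}.$$

For each $j$ and each sign, choose integers $\nu,k$ with

$$\nu\in\Lambda a_j\,[1,1+a_j],\qquad\pm(k-\nu\theta)\in\Lambda a_jz_j\,[1,1+a_j].$$

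Lemma 5 applies, since the product of the two lengths is $\Lambda^2a_j^4z_j\ge9$ and the first length is the larger. Let $A_j^\pm$ consist of $\nu$ observations with a common score, of which $k$ have label 1. This is possible because $|k/\nu-\theta|\le(1+a_j)z_j<0.26$.

Construct $O$ in the same way, with $\nu\in[\Lambda,2\Lambda]$ and $k-\nu\theta\in[0,\Lambda a_Jz_J]$.

After dividing the counts by $\Lambda$ and subtracting $\theta$ from the outcomes, conditions (a)–(c) hold. The tree thus has height $2J+2$. The sample size is at most $3\Lambda\le C_1\theta^{-J/2}$ for an absolute constant $C_1$.

For $n\ge C_1$, take the largest $J$ with $C_1\theta^{-J/2}\le n$. Then

$$H(n)\ge2J+2>4\log_{1/\theta}(n/C_1).$$

For $n<C_1$, the right side is negative and the bound is trivial. This proves Theorem 3.

In the same sample, the normalized gains at depths $2J$ and $2J+1$ are at least $a_Jz_J^2/6\asymp\theta^{2J}$. This proves Theorem 2(i). ∎

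Tied scores are not essential in this construction. Give the observations of each group distinct scores, with the ones before the zeros. The isotonic blocks are still the groups, so by Proposition 1 the tree cuts only between groups, and its height is unchanged.

**Proof of Theorem 2(ii).** Let $e_d$ be the supremum of $\mathcal E_Q(f_d^Q)$ over regular laws. For a regular law the full tree separates all score values, so $\mathcal E_Q(f_d^Q)$ is the sum of the gains at depths $d$ and beyond.

Take $a_j=(j_0+j)^{-4/3}$ for $j\ge0$. Choose $j_0$ so large that the hypotheses of Lemma 4 and of (13) hold for every $J$. Since $1-2\kappa_0=1/\sqrt2$,

$$a_jz_j^2\asymp\theta^{2j}(j_0+j)^{-2\sqrt2/3}. \tag{14}$$

Fix $J$ and regular laws $Q_0,\dots,Q_J$. Put $\xi=1-a_J$, and form the following groups.

- The group $O$ has mass 1 and mean 0.
- The group $A_j^-$ is a single score value with mass $a_j$ and mean $-\xi z_j$.
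- The group $A_j^+$ is a copy of $Q_j$ with total mass $a_j$. Its regression function is multiplied by $\eta z_j$ and shifted to have mean $z_j$.

Conditions (a)–(c) hold. The regression function is strictly increasing, because $z_{j+1}\le z_j/2$. Add $1/2$ to all the means, divide the masses by their total, which is at most 2, and let $Y$ be Bernoulli with the resulting regression function. Call this law $Q$.

We check that $Q$ is regular, working on the scale before normalization. The node $V$ that contains $O$ at depth $2i$ has

$$0<\mu_V=\frac{1-\xi}{p_V}\sum_{j=i}^Ja_jz_j<\frac{(1-\xi)z_i}2 .$$

Thus $z_i-\mu_V>\xi z_i+\mu_V$. The two candidates left by Lemma 4 have equal masses, so (3) shows that removing $A_i^+$ is the unique best split. Removing $A_i^-$ is then the unique best split at depth $2i+1$. Inside $A_i^+$, the tree is that of $Q_i$. Hence $Q$ is regular.

Taking each $Q_j$ to have one score value and $J$ large shows that $e_d>0$ for all $d$. In general, $A_j^+$ is a node of depth $2j+1$, and the gains beneath it are those of $Q_j$ multiplied by at least

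$$w_j:=\tfrac12\eta^2a_jz_j^2 .$$

Optimizing each $Q_j$ separately gives

$$e_d\ge\sum_{j=0}^Jw_j\,e_{d-2j-1}\qquad(d\ge2J+1). \tag{15}$$

The weights $w_j$ do not depend on $J$. Since $2\sqrt2/3<1$, (14) shows that $\sum_{j\ge0}w_j\theta^{-2j-1}=\infty$. Fix $J$ for which the partial sum exceeds 1. By continuity, there is $\theta_*>\theta$ with

$$\sum_{j=0}^Jw_j\theta_*^{-2j-1}=1 .$$

Put $c'=\min_{d\le2J}e_d\theta_*^{-d}>0$. Induction using (15) gives $e_d\ge c'\theta_*^d$ for all $d$. The claim follows for any $c<c'$. ∎

**Proof of Corollary 1.** Take $T=Y=Z$, and let the cells be intervals of positive probability. Lemmas 1 and 2 and the proof of (4) use only the masses and means of cells and the optimality of the chosen splits. They therefore apply without finite support.

We check that $Z_k\to Z$ in $L^2$. On a node $V$, we have $Z\ge\ell_V$ almost surely. Otherwise, since $\mu_V>\ell_V$, the part of $V$ below $\ell_V$ would be the left side of an admissible split, contradicting Lemma 2. Similarly, $Z\le u_V$. Expanding $\mathbb E[(Z-\ell_V)(u_V-Z);V]\ge0$, as in Bhatia and Davis (2000), gives

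$$\mathbb E[(Z-\mu_V)^2;V]\le S_V .$$

By Step 2 of the proof of Theorem 1,

$$S_B+S_C=\tfrac12\{x(1-y)+y(1-x)\}S_V\le\tfrac12S_V .$$

Since $Z$ is constant on leaves, $\mathbb E(Z-Z_k)^2\le2^{-k}S_{\rm root}\to0$. Thus $\mathbb E(Z-Z_d)^2$ is the sum of the gains at depths $d$ and beyond, and (4) gives the upper bound.

For the last assertion, take $Z=\mathbb E_Q[Y\mid T]$ with $Q$ from Theorem 2(ii). The trees and gains for $Z$ and $Q$ coincide. ∎

## E Proof of the inference theorem

We use two results from van der Vaart and Wellner (1996). Their Theorem 2.7.5 states that $\log N_{[\,]}(\epsilon,\mathcal M,L^2(P))\lesssim1/\epsilon$ for every probability law $P$. Their Lemma 3.4.2 states that a uniformly bounded class $\mathcal G$, whose members have $L^2(P)$ norm less than $\delta$, satisfies

$$\mathbb E^*\sup_{g\in\mathcal G}\sqrt n\,|(\mathbb P_n-P)g|\lesssim\mathcal J(\delta)\Big\{1+\frac{\mathcal J(\delta)}{\delta^2\sqrt n}\Big\},$$

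where $\mathcal J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(\epsilon,\mathcal G,L^2(P))\}^{1/2}d\epsilon$.

**Proof of Theorem 4.** *Part (i).* Let $\|\cdot\|$ be the $L^2(P_0)$ norm, and put $\Delta_f=(Y-f)^2-(Y-f_0)^2$. The loss is 2-Lipschitz in $f$. The two results above therefore give, for $\delta\ge n^{-1/3}$,

$$\mathbb E^*\sup_{f\in\mathcal M,\ \|f-f_0\|\le\delta}\Big\{|(\mathbb P_n^L-P_0)(f-f_0)|+|(\mathbb P_n^L-P_0)\Delta_f|\Big\}\lesssim\sqrt{\delta/n}. \tag{16}$$

By Proposition 1 and Theorem 1, $\hat f\in\mathcal M$ and $\mathbb P_n^L\Delta_{\hat f}\le\varepsilon_n$. Convexity of $\mathcal M$ gives $P_0\Delta_f\ge\|f-f_0\|^2$ for every $f\in\mathcal M$.

Put $\delta_n^2=\varepsilon_n+n^{-2/3}$. If $2^{j-1}\delta_n<\|\hat f-f_0\|\le2^j\delta_n$ for some $j\ge2$, then $(P_0-\mathbb P_n^L)\Delta_{\hat f}\ge(4^{j-1}-1)\delta_n^2$. By (16) and Markov's inequality, this event has probability $O(2^{-3j/2})$. Summing over large $j$ gives $\|\hat f-f_0\|=O_p(\delta_n)$.

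By Proposition 1(ii),

$$\widehat\psi_{\rm tree}-\widehat\psi(f_0)=(1-\rho_n)\{(\mathbb P_N^U-P_0)-(\mathbb P_n^L-P_0)\}(\hat f-f_0). \tag{17}$$

Conditioning on the labeled sample shows that the unlabeled term is $O_p(\delta_n/\sqrt N)$. By (16), the labeled term is $O_p(\sqrt{\delta_n/n})$. Since $N\asymp n$, and since $\delta_n$ may be replaced by $\min(\delta_n,1)$ in these bounds, the first claim follows.

Next, (16) with $\delta=1$ gives $P_0\Delta_{\hat f}\le\varepsilon_n+O_p(n^{-1/2})$. Clipping to $[0,1]$ cannot increase the risk, so $f_0$ also minimizes the risk over all nondecreasing maps. Its residual therefore has mean zero. The second claim now follows from (2).

*Part (iii).* Let $(T,Y)$ have the regular law $Q$ from Theorem 2(ii). The empirical masses and means at its finitely many score values converge in probability. Each best population split is unique, and $s_n/n\to0$. So, with probability tending to one, the empirical and population trees have the same cells. Hence $\hat f\to_pf_d^Q$ at every score value.

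Identity (17), with $f_d^Q$ in place of $f_0$, gives $\widehat\psi_{\rm tree}=\widehat\psi(f_d^Q)+o_p(M^{-1/2})$. By (2), the limiting variance is

$$\sigma^2(f_0)+\frac{1-\rho_0}{\rho_0}\,\mathcal E_Q(f_d^Q),$$

and Theorem 2(ii) completes the proof.

*Part (ii).* Suppose $d_n\to\infty$ and $s_n/n\to0$, so that $\varepsilon_n\to0$. The proof of (i) also applies to $\hat f_{\rm iso}$, with $\varepsilon_n=0$. Both estimators thus equal $\widehat\psi(f_0)+o_p(M^{-1/2})$. By (16), the empirical first and second moments of $Y-\hat f$ converge to the population moments of $Y-f_0$. Hence $\hat\sigma^2\to_p\sigma^2(f_0)$.

Conversely, suppose that $s_n/n\ge\epsilon$ along a subsequence, for some $\epsilon\in(0,1)$. Let $T=Y$ be Bernoulli with mean $\epsilon/2$. Along this subsequence, with probability tending to one, the root has no admissible split and $\widehat\psi_{\rm tree}=\mathbb P_n^LY$. Its limiting variance is $\operatorname{Var}(Y)/\rho_0$, whereas $\sigma^2(f_0)=\operatorname{Var}(Y)$.

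If instead $s_n/n\to0$ but $d_n$ does not diverge, then $d_n$ is constant along a subsequence. Part (iii) gives a law with a strictly larger limiting variance along it. In both cases the two estimators are not first-order equivalent. ∎
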